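\documentclass[10pt,a4paper]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\I}[1]{\mathsf{#1}}
\newcommand{\dom}{\I{dom}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\crr}{\mathrm{crr}}
\newcommand{\sh}{\mathrm{sh}}

\begin{document}

\title{The Price of Creating Terms on Demand in\\ Bottom-Up Model Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bottom-up model generation methods work on range-restricted clauses. The classical range-restricting transformation enumerates the Herbrand universe. Baumgartner and Schmidt replaced it by a transformation that creates terms on demand and so terminates more often. This paper determines what the replacement costs in refutation length, and how much of the cost can be avoided. We consider equality-free inputs with clauses of bounded size, and count inferences of ground hyperresolution with splitting. Where the classical transformation admits a refutation of length $s$, the on-demand transformation can require length $2^{2^{\Omega(s)}}$, and length $2^{\Omega(s)}$ on Horn clauses. Together with shifting, the doubly exponential bound is reached on Horn clauses already. These bounds are tight, and none of the four blocking techniques of Baumgartner and Schmidt lowers them. We then give a transformation with the same termination behaviour as the on-demand one, for which the cost is $2^{O(s\log s)}$, and $O(s^2)$ on Horn clauses. Finally, we show that one exponential is unavoidable. It is incurred by every transformation that keeps the guarded input clauses, defines the domain by equality-free definite clauses chosen independently of the input facts, and terminates under all fair strategies whenever the on-demand transformation does. Arbitrary auxiliary predicate and function symbols are allowed.
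\end{abstract}

\section{Introduction}

Bottom-up model generation (BUMG) methods apply clauses as rules to a growing set of ground atoms, and split on the disjunctions they derive. A variable that occurs only in the head of a clause is given its values by a domain predicate. What is put into the domain therefore determines both which models can be found in finite time and which refutations are available.

The classical range-restricting transformation $\crr$ of \citet{MB88} puts every ground term into the domain. With a single non-constant function symbol, this rules out termination on satisfiable inputs unless terms are merged. \citet{BS16} introduced a transformation $\rr$ that adds a term only when the derivation calls for it. They supplemented it by a shifting transformation $\sh$, which delays the creation of terms further, and by four blocking techniques. All combinations were proved sound and complete. Their experiments pointed to a trade-off between $\rr$ and $\crr$, and showed that shifting tends to be harmful on unsatisfiable problems. Their completeness proof is semantic and gives no bound on the length of refutations.

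The first contribution of this paper is to determine the worst-case lengths. A short refutation may use a term long before it reaches the inference that would call for that term. Under $\rr$, this part of the refutation has to be carried out twice, once with a substitute in order to obtain the term, and once with the term itself. Such repetitions can be nested, and each can contain a split. The result is a doubly exponential increase, and we show that nothing worse can happen.

The second contribution is to determine how far $\rr$ can be improved without giving up its termination behaviour. We allow the domain predicate to be defined by any finite equality-free definite program that does not depend on the input facts. We call such a program a \emph{domain scheme}, and ask that all fair derivations be finite whenever this is so for $\rr$. We construct a scheme that removes one exponential, and prove that no scheme removes both. Table~\ref{tab} summarizes the results.

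\begin{table}[htb]
\caption{Worst-case length of a shortest refutation when $\crr$ admits one of length $s$. Inputs are equality-free, with clauses of bounded size.}
\label{tab}
\centering\smallskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Transformation & Horn inputs & All inputs\\ \hline\hline
$\rr$ & $2^{\Theta(s)}$ & $2^{2^{\Theta(s)}}$\\
$\sh\circ\rr$ & $2^{2^{\Theta(s)}}$ & $2^{2^{\Theta(s)}}$\\
$\rr^+$ (Section~\ref{sec:plus}) & $O(s^2)$ & $2^{O(s\log s)}$\\
Every termination-preserving domain scheme & & $2^{\Omega(s)}$
\end{tabular}
\end{table}

Length means the number of inferences. For clauses of bounded size, this is proportional to the size of the refutation with common subterms shared. If $s$ instead counts symbols without sharing, we show that $\rr$ has refutations of polynomial length on Horn inputs and of length $2^{s^{O(1)}}$ in general. The lower bound in the last row holds for both measures.

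It is well known that ground methods can be exponentially less efficient than non-ground resolution; see, for example, \citet{Wei19}. Our comparison is between two ground methods with the same inference rule. The closest earlier work we know of concerns Skolem functions. Liberalized $\delta$-rules allow witnesses to be used early \citep{HS94}, and changing the Skolemization can shorten tableaux non-elementarily \citep{BF95}. \citet{BHW12} prove exponential upper and lower bounds for removing Skolem functions from cut-free proofs. The repetition described above is the phenomenon behind their lower bound, and clauses (R1)--(R4) in Section~\ref{sec:limit} are a clausal version of it. Here the Skolemization is fixed, the cost is doubly exponential, and the last lower bound covers a whole class of transformations.

Our upper bounds use successive correction of provisional values, an idea from the $\varepsilon$-substitution method \citep{Ack40}. The lower bounds count branches in the manner of \citet{PI00}. The last one also uses the critical-instance idea of \citet{Mar09} and the failure of local consistency for 3-colourability \citep{FV98}.

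The paper is organized as follows. Sections~\ref{sec:def} to~\ref{sec:trans} fix the terminology, the calculus and the transformations. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds for $\rr$ and shifting. The improved transformation is presented in Section~\ref{sec:plus}, and the lower bound for all domain schemes in Section~\ref{sec:limit}.

\section{Basic Definitions}
\label{sec:def}

Clauses are written $H_1\lor\dots\lor H_m\gets B_1\land\dots\land B_k$, with $\bot$ for an empty head and $\top$ for an empty body. A clause is \emph{Horn} if $m\le1$ and \emph{definite} if $m=1$. It is \emph{range-restricted} if each of its variables occurs in the body. A ground atom $A$ is identified with the \emph{fact} $A\gets\top$.

An input clause set $M$ is always finite and equality-free. Its function symbols, including constants, form $\Sigma_f$, and its predicate symbols form $\Sigma_P$. We write $\lambda\ge1$ for a bound on the number of symbols in a clause of $M$. The number of symbols in a term $t$ is $|t|$. Constants have depth $0$. A term \emph{occurs} in an atom if it is a subterm of an argument. A Herbrand interpretation is a set of ground atoms.

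In Sections~\ref{sec:plus} and~\ref{sec:limit} the input has the form $R\cup D$. Here $R$ is a clause set in which some predicates are designated as \emph{input predicates}. The \emph{database} $D$ is a finite set of facts over these predicates. Its arguments are constants that occur neither in $R$ nor in the clauses that a transformation adds to $R$.

\section{BUMG Methods}
\label{sec:bumg}

We use ground hyperresolution with splitting, as in SATCHMO and PUHR tableaux \citep{MB88,BY00}. A \emph{derivation} from a clause set $N$ is a tree whose root is the empty branch. We identify a branch with the set of atoms on it. An \emph{inference} at a finite branch $B$ selects a ground instance of a clause of $N$ such that all its body atoms, and none of its head atoms, are in $B$. It creates a child $B\cup\{H\}$ for each head atom $H$. If the head is empty, $B$ is \emph{closed}. When we construct a derivation and a head atom is already present, we omit the inference and continue only with the case of that atom.

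A \emph{refutation} is a finite derivation all of whose leaves are closed. Its \emph{length} is the number of inferences, which equals the number of nodes. The definition also makes sense if $N$ is not range-restricted, and then we speak of a \emph{ground refutation}.

A finite or infinite branch is \emph{complete} if it is a model of $N$. A derivation is \emph{fair} if each maximal branch is closed or complete. We call $N$ \emph{terminating} if every fair derivation from $N$ is finite. Two standard observations will be used.
\begin{enumerate}[(F1)]
\item A finite branch contained in a Herbrand model $J$ of $N$ extends to a complete branch contained in $J$. To see this, treat the applicable instances in a fair order and always choose a head atom in $J$.
\item $N$ is terminating iff it has no infinite complete branch. This follows from K\"onig's lemma, and from the fact that every complete branch belongs to some fair derivation.
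\end{enumerate}

For lower bounds we declare some children of each node \emph{admissible}. A path from the root is admissible if it uses only admissible children. A node with two admissible children is a \emph{fork}. Induction on the tree gives the following.

\begin{lemma}[Counting forks]
\label{lem:forks}
If every maximal admissible path in a finite tree passes through at least $m$ forks, then the tree has at least $2^m$ nodes.
\end{lemma}

\section{Range-Restricting Transformations}
\label{sec:trans}

We recall the transformations from \citet{BS16}. To \emph{guard} a clause is to add $\dom(x)$ to its body for each variable $x$ that occurs only in the head. Let $M^{\dom}$ consist of the guarded clauses of $M$. Both $\crr(M)$ and $\rr(M)$ contain $M^{\dom}$ and the fact $\dom(c)$, where we take $c$ to be a fresh constant. The set $\crr(M)$ also contains
\[
\dom(f(x_1,\dots,x_n))\gets\dom(x_1)\land\dots\land\dom(x_n)\qquad(f\in\Sigma_f).
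\]
In place of these clauses, $\rr(M)$ has the following ones. The step numbers are those of the original definition.
\begin{description}
\item[(2) Terms in bodies.] Let $P(t_1,\dots,t_n)$ be a body atom in $M$. Obtain $P(s_1,\dots,s_n)$ by replacing the non-variable arguments by distinct fresh variables. For each non-variable $t_i$, add the guarded form of $\dom(t_i)\gets P(s_1,\dots,s_n)$.
\item[(4) Arguments.] Add $\dom(x_i)\gets P(x_1,\dots,x_n)$ for $P\in\Sigma_P$ and $1\le i\le n$.
\item[(5) Subterms.] Add $\dom(x_i)\gets\dom(f(x_1,\dots,x_n))$ for $f\in\Sigma_f$ and $1\le i\le n$.
\end{description}
If $\rr(M)$ is satisfiable then so is $M$, whether or not $c$ is fresh \citep[Proposition~1]{BS16}. Note that $\rr(R\cup D)=\rr(R)\cup D$ for every database $D$.

On an equality-free set, \emph{shifting} works as follows. Each argument $t$ of a body atom that is neither a variable nor a constant is replaced by a fresh variable $u$, and the atom $t\not\approx u$ is added to the head. Here $\approx$ and $\not\approx$ are predicate symbols. The clause $x\approx x\gets\top$ is added and, if anything was shifted, so is
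\begin{equation}
\label{eq:cons}
\bot\gets x\approx y\land x\not\approx y.
\end{equation}
Composition is from left to right, so $(\sh\circ\rr)(M)=\rr(\sh(M))$.

The four \emph{blocking} transformations are applied last. Each adds clause~\eqref{eq:cons}, some clauses with head $x\approx y\lor x\not\approx y$, and possibly definite clauses for a subterm predicate. All we need to know is that, in each of these clauses, every term of the head occurs in the body.

Our upper bounds treat $\approx$ as an ordinary predicate. The lower bounds also permit the clause $x\approx x\gets\dom(x)$ and rewriting with equations on the branch. As in the original paper, reflexivity is not allowed to put arbitrary terms into the domain through Step~(4).

Deleting all $\dom$-atoms, and the inferences that produce them, turns a refutation of $\crr(M)$ or $\rr(M)$ of length $s$ into a ground refutation of $M$. At most $\lambda s$ distinct terms occur in it, because an inference with a range-restricted clause introduces at most $\lambda$ new terms. Under $\crr$ these terms can all be put into the domain at the root. Hence a refutation of $\rr(M)$ of length $s$ gives one of $\crr(M)$ of length at most $(\lambda+1)s$. We now turn to the other direction.

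\section{Replaying Refutations}
\label{sec:upper}

Let $\pi$ be a ground refutation of $M$ with at most $s$ inferences and $\ell$ leaves. Let $T$ be the set of terms occurring in the instances it uses. The idea is to carry out $\pi$ with substitutes for the terms that are not yet in the domain.

A \emph{valuation} for a branch $B$ is a map $v$ from $T$ to ground terms such that $\dom(v(t))\in B$ for all $t\in T$. For $t=f(t_1,\dots,t_k)\in T$, where $k\ge0$, put
\[
v^*(t)=f(v(t_1),\dots,v(t_k)).
\]
We call $t$ \emph{correct} if $v(t)=v^*(t)$. On atoms, let $v(P(t_1,\dots,t_k))=P(v(t_1),\dots,v(t_k))$.

\begin{lemma}[Replay]
\label{lem:replay}
Let $v$ be a valuation for a finite branch $B$. At most $(\lambda+1)s$ inferences with $\rr(M)$ extend $B$ to a tree with at most $\ell$ non-closed leaves, each of which contains $\dom(v^*(t))$ for some incorrect $t\in T$.
\end{lemma}

\begin{proof}
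We follow $\pi$ from its root. The invariant is that the current branch contains $v(A)$ for every atom $A$ on the current branch of $\pi$. Suppose the next inference of $\pi$ uses the instance $C\sigma$, and define $\sigma'$ by $x\sigma'=v(x\sigma)$.

Call an atom $A$ of $C$ \emph{intact} if $u\sigma$ is correct for every non-variable term $u$ occurring in $A$. In that case $v(A\sigma)=A\sigma'$, by induction on terms. If $A$ is not intact, choose an innermost non-variable $u$ in $A$ for which $u\sigma$ is incorrect. The same induction, applied to the arguments of $u$, gives $u\sigma'=v^*(u\sigma)$.

Suppose first that a body atom $A=P(t_1,\dots,t_n)$ is not intact, with $u$ occurring in $t_i$. The atom $v(A\sigma)$ is on the branch. It is the instance of $P(s_1,\dots,s_n)$ obtained by using $\sigma'$ for the old variables and $v(t_j\sigma)$ for the fresh variable in position $j$. All values of $\sigma'$ are in the domain. So Step~(2) yields $\dom(t_i\sigma')$, and Step~(5) then yields $\dom(u\sigma')$. We stop at this leaf.

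Otherwise the body of $C\sigma'$ and its guards are on the branch, and we apply this instance. Consider the child for a head atom $H\sigma'$. If $H$ is intact, the invariant holds for the corresponding child in $\pi$, and we continue there. If not, Steps~(4) and~(5) yield $\dom(u\sigma')$ for the term $u$ chosen in $H$, and we stop.

The nodes of $\pi$ at which we stop are pairwise incomparable, so there are at most $\ell$ of them. Each stop costs at most $\lambda$ inferences. The total is at most $s+\lambda\ell\le(\lambda+1)s$.
\end{proof}

\begin{theorem}[Upper bounds for range restriction and shifting]
\label{thm:upper}
Let $M$ be equality-free, with clauses of at most $\lambda$ symbols. Suppose $\crr(M)$ has a refutation of length $s$ with $\ell$ leaves, whose clause instances have $S$ symbols in total. Let $U=\min(2^{\lambda s},S^2)$. Then:
\begin{enumerate}[(i)]
\item $\rr(M)$ has a refutation of length at most $1+(\lambda+1)s(U+1)\ell^{\,U}$. This is $2^{2^{O(\lambda s)}}$, and it is $2^{O(\lambda s)}$ if $M$ is Horn.
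\item $(\sh\circ\rr)(M)$ has a refutation of length $2^{2^{O(\lambda s)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\pi$ be the ground refutation obtained by deleting $\dom$, so that $|T|\le\lambda s$. Derive $\dom(c)$ and start with $v(t)=c$ for all $t$. Apply Lemma~\ref{lem:replay}. At each non-closed leaf, \emph{update} the incorrect term $t$ provided by the lemma by setting $v(t):=v^*(t)$. Keep all other values, and replay again.

After an update, $t$ stays correct until one of its arguments is updated. Thus the number $\nu(t)$ of updates of $t$ along a branch satisfies
\[
\nu(t)\le1+\sum_{t'}\nu(t'),
\]
where $t'$ ranges over the distinct arguments of $t$. It follows that $\nu(t)\le|t|$. If $T$ is listed with subterms first, it also follows that the $j$th term is updated at most $2^{j-1}$ times. So a branch has at most $U$ updates and at most $U+1$ replays. Each replay has at most $\ell$ non-closed leaves, which gives the bound. For Horn sets, $\ell=1$.

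(ii) In each instance used by $\pi$, give the variable that replaces a shifted term the value of that term. The extra head atoms then have the form $t\not\approx t$, and their branches are closed by reflexivity and~\eqref{eq:cons}. This gives a ground refutation of $\sh(M)$ of length $O(\lambda s)$ with the same set $T$. The clauses of $\sh(M)$ have size $O(\lambda)$, so the argument for~(i) applies.
\end{proof}

\section{Lower Bounds for Range Restriction and Shifting}
\label{sec:lower}

The following clauses force the repetitions allowed for in Theorem~\ref{thm:upper}.
\begin{align}
\I{down}(x,x)&\gets\I{first}(x)\tag{S1}\\
\I{push}(w,y,x',g(w,y))&\gets\I{down}(x,w)\land\I{next}(x,x')\tag{S2}\\
\I{down}(x,w')&\gets\I{push}(w,y,x,w')\tag{S3}\\
\I{up}(w)&\gets\I{down}(x,w)\land\I{last}(x)\tag{S4}\\
\I{wit}(w,f(w))&\gets\I{push}(w,y,x,w')\land\I{up}(w')\tag{S5}\\
\I{up}(w)&\gets\I{push}(w,y,x,w')\land\I{up}(w')\land\I{wit}(w,y)\tag{S6}\\
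\bot&\gets\I{first}(x)\land\I{up}(x)\tag{S7}
\end{align}
On the way down, an arbitrary domain element $y$ is pushed onto a stack $w$. On the way up, it is checked that $y$ was $f(w)$. Only at that point is the term $f(w)$ created.

For $n\ge1$, let $M^1_n$ consist of (S1)--(S7) and the facts $\I{first}(a_0)$, $\I{last}(a_n)$ and $\I{next}(a_i,a_{i+1})$ for $0\le i<n$. Obtain $M^2_n$ from $M^1_n$ by replacing (S4) by
\begin{gather*}
\I{left}(w)\lor\I{right}(w)\gets\I{down}(x,w)\land\I{last}(x),\\
\I{up}(w)\gets\I{left}(w),\qquad\I{up}(w)\gets\I{right}(w).
\end{gather*}
Obtain $M^3_n$ from $M^1_n$ by replacing (S5) and (S6) by
\begin{equation}
\I{up}(w)\gets\I{push}(w,f(w),x,w')\land\I{up}(w').\tag{S8}
\end{equation}
The sets $M^1_n$ and $M^3_n$ are Horn. The only clause changed by shifting is (S8), which becomes
\begin{equation}
\I{up}(w)\lor f(w)\not\approx y\gets\I{push}(w,y,x,w')\land\I{up}(w').\tag{S9}
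\end{equation}

\begin{theorem}[Lower bounds for range restriction and shifting]
\label{thm:lower}
The sets $\crr(M^i_n)$, for $i=1,2,3$, have refutations of length $O(n)$. So do $\rr(M^3_n)$ and $(\sh\circ\crr)(M^3_n)$. The following bounds hold with or without any one of the four blocking transformations.
\begin{enumerate}[(i)]
\item Every refutation of $\rr(M^1_n)$ or $(\sh\circ\rr)(M^1_n)$ has length at least $2^n$.
\item Every refutation of $\rr(M^2_n)$ or $(\sh\circ\rr)(M^2_n)$ has length at least $2^{2^n}$.
\item Every refutation of $(\sh\circ\rr)(M^3_n)$ has length at least $2^{2^{n-1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_0=a_0$ and $w_{i+1}=g(w_i,f(w_i))$. Under $\crr$, first put all $w_i$ and $f(w_i)$ into the domain. Then derive $\I{down}(a_i,w_i)$ for increasing $i$ and $\I{up}(w_i)$ for decreasing $i$, and close by (S7). For $M^2_n$ there is one split, which duplicates the upward part. With (S9), each side branch contains $f(w_i)\not\approx f(w_i)$ and is closed in two inferences. In $\rr(M^3_n)$, pushing $c$ onto $w_i$ yields $\dom(f(w_i))$ by Step~(2), so the downward part again takes $O(n)$ inferences.

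For the lower bounds, call $a_0$ the \emph{stack} of height $0$. If $w$ is a stack of height $i$ and $y$ is any term, call $g(w,y)$ a stack of height $i+1$. By inspection, $\I{down}(a_i,w)$ is derivable only for stacks $w$ of height $i$. Every derivable $\I{push}$-atom has the form $\I{push}(w,y,a_{i+1},g(w,y))$ with $w$ of height $i<n$.

Consider a refutation. All children are admissible, with two exceptions.
\begin{itemize}
\item At a blocking split $t\approx t'\lor t\not\approx t'$, only the first child is admissible if $t=t'$, and only the second otherwise.
\item At an instance of (S9) with $y=f(w)$, only $\I{up}(w)$ is admissible. If $y\ne f(w)$, then $f(w)\not\approx y$ is admissible, and $\I{up}(w)$ is admissible just in case $w$ has height $n-1$.
\end{itemize}
On an admissible path, the two sides of every equation are identical and the two sides of every $\not\approx$-atom are distinct. So rewriting has no effect and~\eqref{eq:cons} never applies. Hence each maximal admissible path $B$ is closed by (S7) and contains $\I{up}(a_0)$.

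In cases (i) and (ii), let $X$ be (S5) and let $m=n$. In case (iii), let $X$ be (S9) and let $m=n-1$. The clause $X$ is the only one whose head contains a term with top symbol $f$ that does not occur in its body. All clauses are range-restricted, so $f(w)$ can first appear on $B$ only through an inference with $X$ for this $w$. As $y$ occurs in a premise of $X$, we obtain:
\begin{equation}
\label{eq:first}
\text{the first inference on $B$ with $X$ for a given $w$ has $y\ne f(w)$.}
\end{equation}

Now let $\I{up}(w)\in B$, where $w$ has height less than $m$. This atom was derived by (S6), or by (S9) with $y=f(w)$. In both cases $\I{up}(g(w,f(w)))\in B$. So $f(w)$ occurs on $B$, and there is an inference with $X$ for $w$. By~\eqref{eq:first}, $B$ also contains $\I{up}(g(w,y))$ for some $y\ne f(w)$. Starting from $a_0$, we conclude that $B$ contains $\I{up}(w)$ for at least $2^m$ stacks $w$ of height $m$.

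This proves (i). In case (ii), each of these stacks requires its own split on $\I{left}(w)\lor\I{right}(w)$, which is a fork. In case (iii), the first inference with (S9) for each of them is a fork, by~\eqref{eq:first}. Lemma~\ref{lem:forks} completes the proof.
\end{proof}

Part~(iii) shows that two enhancements, each harmless on a Horn set, can together cost two exponentials on it. Part~(i) does not depend on the tree form of derivations. Forward chaining refutes any unsatisfiable set of ground Horn clauses using each clause at most once. Therefore every unsatisfiable set of ground instances of $\rr(M^1_n)$ has at least $2^n$ members.

\section{An Improved Range-Restricting Transformation}
\label{sec:plus}

A \emph{domain scheme} for $R$ is a finite set $E$ of range-restricted, equality-free, definite clauses whose head predicates do not occur in $R$. It may use $\dom$ and any auxiliary predicate and function symbols, and its bodies may use the predicates of $R$. The transformed input is $R^{\dom}\cup E\cup D$. We call $E$ \emph{termination-preserving} if this set is terminating for every database $D$ for which $\rr(R)\cup D$ is terminating. The clauses that $\rr$ adds form one such scheme.

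The exponential number of replays in Theorem~\ref{thm:upper} comes from terms that are built on top of substitutes. We can put these terms to use. If the newest one is always taken as the next substitute, their depth grows quickly. This depth can serve as the resource bound for an auxiliary search for a refutation. Once the search succeeds, it is safe to release the whole Herbrand universe.

Let $\Sigma^+$ extend $\Sigma_f$ by $\I{nil}$, $\I{cons}$ and a function symbol $\hat P$ for each $P\in\Sigma_P$. The \emph{code} of an atom $A=P(\bar t)$ is the term $\hat A=\hat P(\bar t)$. The set $\rr^+(R)$ is obtained by the following steps, in which $\I{arg}$, $\I{gen}$, $\I{any}$, $\I{in}$ and $\I{closed}$ are fresh predicates.
\begin{description}
\item[(0) Initialization.] Start with $\rr(R)$.
\item[(1) Bounded supply of terms.] For all $f\in\Sigma_f$, all argument positions $i$ of $f$, and all $g\in\Sigma^+$ of arity $m\ge0$, add
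\begin{align*}
\I{arg}(x_i,f(\bar x))&\gets\dom(f(\bar x))\\
\I{gen}(z,y)&\gets\dom(z)\land\dom(y)\\
\I{gen}(z,g(y_1,\dots,y_m))&\gets\I{arg}(x,z)\land\I{gen}(x,y_1)\land\dots\land\I{gen}(x,y_m)\\
\I{any}(y)&\gets\I{gen}(z,y).
\end{align*}
\item[(2) Branches as lists.] Add the following, the last clause for each $P\in\Sigma_P$.
\begin{align*}
\I{in}(x,\I{cons}(x,w))&\gets\I{any}(\I{cons}(x,w))\\
\I{in}(x,\I{cons}(y,w))&\gets\I{in}(x,w)\land\I{any}(\I{cons}(y,w))\\
\I{in}(\hat P(\bar x),w)&\gets P(\bar x)\land\I{any}(w)
\end{align*}
\item[(3) Checking refutations.] For each clause $H_1\lor\dots\lor H_m\gets B_1\land\dots\land B_k$ of $R$, add
\[
\I{closed}(w)\gets\I{any}(w)\land\bigwedge_{i\le k}\I{in}(\hat B_i,w)\land\bigwedge_{j\le m}\I{closed}(\I{cons}(\hat H_j,w)).
\]
\item[(4) Release.] For each $f\in\Sigma_f$, add
\[
\dom(f(x_1,\dots,x_n))\gets\I{closed}(\I{nil})\land\dom(x_1)\land\dots\land\dom(x_n).
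\]
\end{description}
Steps (2) and (3) form a standard meta-interpreter. The clauses of $\rr^+(R)$ outside $R^{\dom}$ are a domain scheme, and they can be computed in polynomial time.

\begin{proposition}[Preservation of models and termination]
\label{prop:pres}
Let $R$ be equality-free and let $D$ be a database. Up to atoms with auxiliary predicates, $\rr^+(R)\cup D$ and $\rr(R)\cup D$ have the same complete branches. One set is terminating iff the other is.
\end{proposition}

\begin{proof}
Let $B$ be a complete branch of either set. We first show that the clauses of Steps (1)--(3) cannot derive $\I{closed}(\I{nil})$ from the non-auxiliary atoms of $B$.

Such a derivation would use only a finite set $B_0$ of $\Sigma_P$-atoms of $B$. Since $B$ is a model of $\rr(R)\cup B_0=\rr(R\cup B_0)$, the set $R\cup B_0$ is satisfiable. Let $J$ be a Herbrand model of it over all the function symbols in use. Call a term \emph{good} if it is a list of codes of atoms in $J$. By induction on the derivation we have:
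\begin{itemize}
\item if $\I{in}(x,w)$ is derived and $w$ is good, then $x$ is the code of an atom in $J$;
\item if $\I{closed}(w)$ is derived, then $w$ is not good.
\end{itemize}
The first claim is immediate from Step~(2). For the second, if $w$ were good in an instance of Step~(3), then all the $B_i$ would be in $J$. So some $H_j$ would be in $J$, and $\I{cons}(\hat H_j,w)$ would be good, contrary to the induction hypothesis. Since $\I{nil}$ is good, $\I{closed}(\I{nil})$ is not derived.

Consequently Step~(4) is never used on a complete branch. Deleting the auxiliary inferences, or interleaving them fairly, converts the complete branches of either set into complete branches of the other.

If there are finitely many $\dom$-atoms, then there are finitely many atoms $\I{gen}(z,y)$ for each $z$, by induction on the depth of $z$. So finitely many non-auxiliary atoms give rise to only finitely many auxiliary atoms. The statement on termination now follows from (F2).
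\end{proof}

\begin{theorem}[Refutation length for the improved transformation]
\label{thm:plus}
Let $R\cup D$ be equality-free, with clauses of at most $\lambda$ symbols. Suppose $\crr(R\cup D)$ has a refutation of length $s$ with $\ell$ leaves. Then $\rr^+(R)\cup D$ has a refutation of length $O(\lambda^2s^2)\cdot\ell^{\,O(\lambda s)}$. For bounded $\lambda$ this is $2^{O(s\log s)}$, and it is $O(s^2)$ if $R$ is Horn.
\end{theorem}

\begin{proof}
Let $\pi$ and $T$ be as in the proof of Theorem~\ref{thm:upper}, and put $\delta=\lambda s+s+1$. On each branch we maintain a subterm-closed set $K\subseteq T$ of domain terms and a further domain term $d$. Initially $K=\emptyset$ and $d=c$. We apply Lemma~\ref{lem:replay} with $v(t)=t$ for $t\in K$ and $v(t)=d$ otherwise.

The members of $K$ are correct. So a non-closed leaf of the replay contains $\dom(v^*(t))$ for some $t\notin K$. If all arguments of $t$ are in $K$, then $v^*(t)=t$, and we add $t$ to $K$. Otherwise $d$ is an argument of $v^*(t)$, and we replace $d$ by the deeper term $v^*(t)$. After at most $|T|+\delta$ replays, each branch is closed or has $d$ of depth at least $\delta$. It remains to close a branch of the second kind in $O(\lambda^2s^2)$ inferences.

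For each node $\mu$ of $\pi$, let $w_\mu$ be the list of codes of the atoms on its branch, most recent first, omitting the atoms introduced by facts of $D$. These lists have depth less than $\delta$, and they have $O(\lambda s)$ distinct subterms in total.

Derive the facts of $D$ used in $\pi$, and put the database constants of $T$ into the domain. By the subterm clauses of $\rr$ and Step~(1), there are subterms $d_0,\dots,d_\delta$ of $d$ for which all $\dom(d_j)$ and $\I{arg}(d_j,d_{j+1})$ can be derived in $O(\delta)$ inferences. By induction on $j$, derive $\I{gen}(d_j,u)$ for each subterm $u$ of the lists that has depth less than $j$. This takes $O(\lambda s\delta)$ inferences, after which all atoms $\I{any}(w_\mu)$ are available.

Steps (2) and (3) now derive $\I{closed}(w_\mu)$ from the leaves of $\pi$ to its root, in $O(s^2+\lambda s)$ inferences. At a node that uses a fact of $D$ there is nothing to do, since the child has the same list. At the root we obtain $\I{closed}(\I{nil})$. Finally, Step~(4) puts all of $T$ into the domain, and we carry out $\pi$ itself.
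\end{proof}

For Horn clauses the meta-interpreter can be dispensed with.

\begin{proposition}[A simple scheme for Horn clauses]
\label{prop:horn}
Let $R$ be Horn and equality-free. Extend $\rr(R)$ by the following clauses, for all $f\in\Sigma_f$ and all argument positions $i$, where $\I{release}$ is a fresh nullary predicate.
\begin{align*}
\I{release}&\gets\dom(f(x_1,\dots,x_{i-1},c,x_{i+1},\dots,x_n))\\
\dom(f(x_1,\dots,x_n))&\gets\I{release}\land\dom(x_1)\land\dots\land\dom(x_n)
\end{align*}
This scheme is termination-preserving. Under the assumptions of Theorem~\ref{thm:plus} it admits a refutation of length $O(\lambda^2s^2)$.
\end{proposition}

\begin{proof}
Unsatisfiable sets are terminating by (F2). So suppose $\rr(R)\cup D$ has a finite least model $J$. The constant $c$ occurs only in the clause $\dom(c)$. Hence, if $\dom(t)\in J$, replacing $c$ by $t$ maps $J$ into itself. As $J$ is finite, $c$ cannot be a proper subterm of $t$. Thus $\I{release}$ is never derived.

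For the length bound, replay as in the proof of Theorem~\ref{thm:plus}. Within $|T|+1$ replays the branch is closed or $d=c$ is replaced. In the second case $\I{release}$ follows. We then put $T$ into the domain and carry out $\pi$.
\end{proof}

\section{A Lower Bound for All Domain Schemes}
\label{sec:limit}

We now show that the remaining exponential cannot be removed. Let $R_0$ be the following clause set, with input predicates $\I{first}$, $\I{next}$, $\I{last}$, $\I{vertex}$ and $\I{edge}$. In (R6), $i$ ranges over $1,2,3$. In (R7), $P$ ranges over the input predicates and $j$ over their argument positions.
\begin{gather}
\I{go}(x)\gets\I{first}(x)\tag{R1}\\
\I{go}(x')\lor\I{pick}(x,y)\gets\I{go}(x)\land\I{next}(x,x')\tag{R2}\\
\I{wit}(x,f(x))\gets\I{pick}(x,y)\tag{R3}\\
\bot\gets\I{pick}(x,y)\land\I{wit}(x,y)\tag{R4}\\
\I{col}_1(u)\lor\I{col}_2(u)\lor\I{col}_3(u)\gets\I{go}(x)\land\I{last}(x)\land\I{vertex}(u)\tag{R5}\\
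\bot\gets\I{edge}(u,u')\land\I{col}_i(u)\land\I{col}_i(u')\tag{R6}\\
\I{used}(x_j)\gets P(\bar x)\qquad\I{used}(y)\gets\I{wit}(x,y)\tag{R7}\\
\I{ok}(y,z)\lor\I{bad}(y,z)\gets\top\qquad\bot\gets\I{bad}(y,y)\tag{R8}\\
\bot\gets\I{bad}(y,z)\land\I{used}(y)\qquad\bot\gets\I{bad}(y,z)\land\I{used}(z)\tag{R9}\\
\I{loop}(y)\gets\I{bad}(y,z)\qquad\I{loop}(h(y))\gets\I{loop}(y)\tag{R10}
\end{gather}
The clauses fall into three groups. With (R1)--(R4), a refutation moves along a chain. It passes the element $a$ cheaply only if $f(a)$ is in the domain beforehand. Clauses (R7)--(R10) create an infinite branch as soon as the domain has two terms that were not called for. A scheme could ignore this danger if it recognized the input as unsatisfiable. Clauses (R5) and (R6) prevent that, by making unsatisfiability depend on graph colouring.

\begin{proposition}[Termination of $\rr$]
\label{prop:term}
The set $\rr(R_0)\cup D$ is terminating for every database $D$.
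\end{proposition}

\begin{proof}
Consider a complete branch. Up to and including its first $\I{bad}$-atom, if there is one, each argument of an atom is $c$, a constant of $D$, or a term $f(a)$ such that $a$ is a constant of $D$ and $\I{wit}(a,f(a))$ is on the branch. By (R7), the branch contains $\I{used}(t)$ for all these terms except $c$. So a first $\I{bad}$-atom would violate (R8) or (R9). Hence there is none, and only finitely many terms occur. Now apply (F2).
\end{proof}

\begin{theorem}[Termination excludes short refutations]
\label{thm:limit}
Let $E$ be any termination-preserving domain scheme for $R_0$. There are databases $D_n$ of size $O(n)$ such that:
\begin{enumerate}[(i)]
\item $\crr(R_0\cup D_n)$ has a refutation of length $6n+O(1)$ in which all terms have depth at most one;
\item every refutation of $R_0^{\dom}\cup E\cup D_n$ has length at least $2^n$.
\end{enumerate}
The implied constants may depend on $E$.
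\end{theorem}

Fix $E$, and write $N(D)=R_0^{\dom}\cup E\cup D$. By Proposition~\ref{prop:term}, $N(D)$ is terminating for every $D$. We first show that $E$ adds almost no terms ahead of time when the graph is a triangle. Next we bound the size of the atoms it derives. We then choose a graph that $E$ cannot tell from a triangle.

\subsection{Stray Terms}

A database is \emph{triangular} if its $\I{vertex}$- and $\I{edge}$-facts describe the complete graph on the constants $1,2,3$, with edges in both directions. A finite branch of $N(D)$ is \emph{quiet} if it has no $\I{col}_i$-atom, no $\I{bad}$-atom and no atom $\I{pick}(a,f(a))$. A constant $a$ is \emph{picked} on a branch if some atom $\I{pick}(a,y)$ is on it. A term $t$ is \emph{stray} on a branch if $\dom(t)$ is on it, and $t$ is neither a constant of $D$ nor of the form $f(a)$ with $a$ picked.

\begin{lemma}
\label{lem:stray}
Let $D$ be triangular and let $B$ be a quiet branch of $N(D)$. Then:
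\begin{enumerate}[(i)]
\item $B$ extends to a complete branch without $\I{bad}$-atoms.
\item At most one term is stray on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $J_B$ consist of:
\begin{itemize}
\item the facts of $D$, the $\I{pick}$-atoms of $B$, and $\I{col}_i(i)$ for $i=1,2,3$;
\item $\I{used}(a)$ for each constant $a$ of $D$;
\item $\I{wit}(a,f(a))$ and $\I{used}(f(a))$ for each $a$ picked on $B$;
\item all ground atoms with predicate $\I{go}$, $\I{ok}$ or $\I{loop}$, or with a predicate outside $R_0$.
\end{itemize}
This is a model of $N(D)$ containing $B$. In particular, (R4) holds because $B$ is quiet, and $E$ holds because all its heads are true. Apply (F1).

(ii) Suppose $y\ne z$ are stray. Let $B'$ be the shortest initial part of $B$ containing both $\dom(y)$ and $\dom(z)$. It is quiet, and both terms are stray on it. It does not contain $\I{ok}(y,z)$, whose derivation needs both guards. So we may extend $B'$ by $\I{bad}(y,z)$, using (R8). Neither $\I{used}(y)$ nor $\I{used}(z)$ is in $J_{B'}$. Hence $J_{B'}\cup\{\I{bad}(y,z)\}$ is a model of $N(D)$, and by (F1) there is a complete branch containing $\I{bad}(y,z)$. This branch is infinite by (R10), contradicting (F2).
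\end{proof}

\subsection{A Critical Database}

Let $D^*$ be the triangular database with further constants $b_1,b_2,b_3,e$ and the facts $\I{first}(b_i)$, $\I{last}(b_i)$, $\I{next}(b_i,b_j)$ and $\I{next}(b_i,e)$ for all $i,j$. Let $Z$ be the least set of atoms closed under the definite clauses of $N(D^*)$, including its facts, and under these two rules:
\begin{enumerate}[(a)]
\item if $\dom(y)\in Z$ and $y\ne f(b_i)$, then $\I{pick}(b_i,y)\in Z$;
\item if $\dom(y),\dom(z)\in Z$, then $\I{ok}(y,z)\in Z$.
\end{enumerate}

\begin{lemma}
\label{lem:crit}
The set $Z$ is finite.
\end{lemma}

\begin{proof}
Each $\I{go}(b_i)$ is in $Z$, but $\I{go}(e)$ is not. So rule (a) can be carried out by (R2) with $x'=e$, and rule (b) by (R8). Thus every finite subset of $Z$ lies on a quiet branch of $N(D^*)$ contained in $Z$. By Lemma~\ref{lem:stray}(ii), $Z$ has at most one domain term other than the constants of $D^*$ and the terms $f(b_i)$. In particular it has finitely many $\I{pick}$-atoms.

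Take a quiet branch containing all of them. By Lemma~\ref{lem:stray}(i), it extends to a complete branch $B$ without $\I{bad}$-atoms. Being a model, $B$ is closed under the definite clauses and under rule~(b). Induction on the construction of $Z$ gives $Z\subseteq B$. Since $N(D^*)$ is terminating, $B$ is finite.
\end{proof}

Let $k$ be the largest number of symbols in an atom of $Z$, multiplied by the largest number of body atoms in a clause of $R_0^{\dom}\cup E$. We use the fact that 3-colourability does not have bounded width \citep{FV98}, in the pebble-game form of \citet{KV00}:

\begin{quote}
For every $k$ there are a finite graph $G$ that is not 3-colourable, and a non-empty family $\mathcal C$ of proper partial 3-colourings of $G$, with the following properties. The family is closed under restriction. Every member defined on fewer than $k$ vertices can be extended, within $\mathcal C$, to any further vertex.
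\end{quote}

Fix such $G$ and $\mathcal C$. They depend on $E$, but not on $n$. Let $D_n$ consist of the $\I{vertex}$- and $\I{edge}$-facts of $G$, together with $\I{first}(a_0)$, $\I{last}(a_{n+1})$ and $\I{next}(a_j,a_{j+1})$ for $0\le j\le n$.

\subsection{Admissible Branches}

In a derivation from $N(D_n)$ we define admissibility as follows. A branch containing $\I{go}(a_{n+1})$ has no admissible children. At any other branch:
\begin{itemize}
\item The child of an inference with a definite clause is admissible.
\item At a split by (R8), only the $\I{ok}$-child is admissible.
\item At a split by (R2) with $x=a_j$, the $\I{go}$-child is admissible. The $\I{pick}$-child is admissible iff $a_j$ is not yet picked and $\dom(f(a_j))$ is not yet on the branch.
\end{itemize}
An admissible atom $\I{pick}(a_j,y)$ has $y\ne f(a_j)$, because its guard $\dom(y)$ is on the branch. So finite admissible branches are quiet, and they have at most one $\I{pick}$-atom for each $a_j$.

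\begin{lemma}
\label{lem:transfer}
On a finite admissible branch $B$, at most one of the terms $f(a_j)$ is stray.
\end{lemma}

\begin{proof}
Join $a_j$ and $a_i$ by an edge whenever $\I{pick}(a_j,f(a_i))\in B$. This graph has no loops, and each of its subgraphs has at most as many edges as vertices. Each non-empty subgraph therefore has a vertex of degree at most two, so the graph is 3-colourable. Let $\varphi\colon\{a_0,\dots,a_{n+1}\}\to\{b_1,b_2,b_3\}$ be a proper colouring. We apply $\varphi$ to atoms by replacing these constants.

If $\eta\in\mathcal C$ is defined on all vertices of $G$ that occur in an atom $A$, let $A^\eta$ be the result of replacing them by their colours. We call $A^\eta$ a \emph{colouring} of $A$, and use the same notation for terms and clause instances.

\emph{Claim.} Each instance used on $B$ contains at most $k$ vertices, and $\varphi(A^\eta)\in Z$ for every $A\in B$ and every colouring $A^\eta$.

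We argue by induction along $B$. For facts of $D_n$ the claim follows from the definition of $D^*$ and the properness of $\eta$. Consider an instance of a clause of $R_0^{\dom}\cup E$ that adds $A$. By the induction hypothesis, each body atom contains at most $k$ vertices and so has a colouring. It therefore has the same number of symbols as an atom of $Z$. Hence the body contains at most $k$ vertices in total. By range restriction, so does the whole instance.

Given a colouring $A^\eta$, restrict $\eta$ to the vertices of $A$ and then extend it within $\mathcal C$ to the vertices of the instance. Applying $\eta$ and $\varphi$ gives an instance of the same clause whose body lies in $Z$. If the clause is definite, or $A$ is an $\I{ok}$-atom, then $\varphi(A^\eta)\in Z$ by the closure conditions. If $A=\I{go}(a_j)$, its image is some $\I{go}(b_i)$, which is in $Z$.

It remains to consider $A=\I{pick}(a_j,y)$. Here rule (a) applies unless $\varphi(y^\eta)=f(\varphi(a_j))$. That equation would mean $y=f(a_i)$ with $\varphi(a_i)=\varphi(a_j)$, which the choice of $\varphi$ excludes. This proves the claim.

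Now obtain a triangular database $D'_n$ from $D_n$ by replacing $G$ by the triangle and adding $\I{first}(a_j)$ and $\I{next}(a_j,e)$ for all $j$. We construct a branch $B'$ of $N(D'_n)$. Start with the facts of $D'_n$ and all atoms $\I{go}(a_j)$, which follow by (R1). Then go through the atoms of $B$ in order, and add all their colourings that are not yet present.

This is possible for the following reasons. Colourings of facts of $D_n$ and of $\I{go}$-atoms are present from the start. For any other atom, the claim allows a colouring to be extended to the instance that produced the atom, and the coloured body is already on $B'$. For a definite clause or (R8) we use the coloured instance. For a $\I{pick}$-atom we use (R2) with $x'=e$, which is applicable since $\I{go}(e)$ is never added.

Colouring does not turn any other term into $f(a_j)$. So $B'$ is quiet, and the same constants $a_j$ are picked on $B$ and on $B'$. Each $f(a_j)$ that is stray on $B$ is thus stray on $B'$. By Lemma~\ref{lem:stray}(ii), there is at most one.
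\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) Derive $\I{go}(a_0)$. For each $j\le n$ in turn, derive $\dom(a_j)$, $\dom(f(a_j))$ and $\I{next}(a_j,a_{j+1})$, and apply (R2) with $y=f(a_j)$. Close the $\I{pick}$-child by (R3) and (R4). This takes six inferences for each $j$ and leaves one branch, which contains $\I{go}(a_{n+1})$. Since $G$ is not 3-colourable, (R5) and (R6) close it in a number of inferences independent of $n$.

(ii) Let $B$ be a maximal admissible path in a refutation of $N(D_n)$. No clause with an empty head applies to a quiet branch, and (R5) needs $\I{go}(a_{n+1})$. Hence $B$ ends with $\I{go}(a_{n+1})$. It therefore contains an inference by (R2) with $x=a_j$ for each $j=0,\dots,n$.

Consider the first such inference for $j$. It is a fork unless $\dom(f(a_j))$ is already present. In that case $a_j$ is never picked on $B$, so $f(a_j)$ is stray on $B$. By Lemma~\ref{lem:transfer}, this happens for at most one $j$. Thus $B$ passes through at least $n$ forks, and Lemma~\ref{lem:forks} gives the bound.
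\end{proof}

Applying a blocking transformation to $N(D_n)$ afterwards does not help. At each blocking split, follow the child that was admissible in the proof of Theorem~\ref{thm:lower}. Only trivial equations arise, and the blocking predicates do not occur in $N(D_n)$. Deleting the blocking inferences therefore leaves a refutation of $N(D_n)$ that is no longer than the original one.

\section{Conclusions}

We have determined the worst-case cost of creating terms on demand, for equality-free inputs with clauses of bounded size. Measured in inferences, it is doubly exponential for the transformation $\rr$, and singly exponential on Horn clauses. Shifting raises the Horn case to doubly exponential. These are statements about shortest refutations, so no search strategy within the calculus avoids them. They are compatible with the good experimental behaviour of $\rr$, since a smaller domain also leaves fewer useless inferences to try.

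On Horn clauses, the trade-off between $\rr$ and classical range restriction can be removed up to a quadratic overhead, and Proposition~\ref{prop:horn} does so with two kinds of additional clauses. In the presence of disjunctions, termination-preserving domain schemes can save one exponential but not both.

A logarithmic factor remains between the exponents in Theorems~\ref{thm:plus} and~\ref{thm:limit}. We have not proved the upper bounds for inputs with equality. Theorem~\ref{thm:limit} does not cover transformations that rewrite the input clauses, that define the domain by means of equality or disjunction, or that are only required to leave some finite complete branch. It would be interesting to know what such transformations can achieve, and how the scheme of Proposition~\ref{prop:horn} performs in practice.

\end{document}
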